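# Higher-order clustering without the motif adjacency matrix

Claude

*Autonomous unpublished manuscript*

**Motif-based spectral clustering finds modules in a network from a matrix that records how often two nodes share an instance of a small subgraph. Building this matrix dominates the running time, and for motifs as simple as an open wedge it has quadratically many nonzeros. However, the clustering uses only one eigenvector. Here we show that this eigenvector can be approximated without building the matrix or listing any instances. For induced paths on three and four nodes, the method runs in almost-linear time on every network and keeps the motif Cheeger guarantee. No other undirected motif on three or more nodes allows this, unless triangles or four-cycles can be detected in essentially optimal time. The method rests on a determinant identity that also estimates the number of induced four-node paths in linear time.**

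Benson, Gleich, and Leskovec [1] cluster a network around a motif $M$ by seeking a set $S$ of small motif conductance,

$$\phi_M(S)=\mathrm{cut}_M(S,\bar S)\,/\,\min(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)).$$

The cut counts the induced instances of $M$ that meet both sides. The volume counts the nodes on one side, once for each instance containing them. Their algorithm forms the matrix $W_M$, whose $(a,b)$ entry is the number of instances containing $a$ and $b$, and sweeps over an eigenvector of its normalized Laplacian (see also [2]). For three-node motifs they prove $\phi_M(S)\le4\sqrt{\phi^*}$, where $\phi^*$ is the optimum. They report that triangles scale to billions of edges, whereas wedges fill in $W_M$ and become impractical.

This raises a question. Ordinary spectral clustering takes nearly linear time in the number of edges $m$. *For which motifs can higher-order clustering be essentially as fast?*

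Here we answer this question for all undirected motifs, with the negative part conditional on the hardness of detecting short cycles. The fast motifs are the edge $P_2$, the wedge $P_3$, and the four-node path $P_4$ (Theorem 13). In the worst case, then, the wedge is easy and the triangle is hard. The same method speeds up many other motifs. In the table, $n$ is the number of nodes, $\alpha=O(\sqrt m)$ is the arboricity, and $\omega$ is the matrix multiplication exponent.

| Motif | Instances to list, worst case | Time to cluster |
|---|---|---|
| $P_3$, $P_4$ | $m^2$ | $m^{1+o(1)}$ |
| Directed wedges | $m^2$ | $\alpha m^{1+o(1)}$ |
| Other undirected four-node motifs, except the clique | $m^2$ or $m^3$ | $\alpha m^{1+o(1)}$ |
| $P_5$, $C_5$, bull, house, gem | $n^5$ | $n^{\omega+o(1)}$ |

Conceptually, we make unwanted subgraphs cancel. Give each node $a$ an independent uniform vector $\sigma_a\in\{-1,1\}^4$, and sum a determinant over all walks with three edges. Then

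$$\sum_{\text{walks }a,b,c,d}\det(\sigma_a,\sigma_b,\sigma_c,\sigma_d)\;=\;2\sum_{\text{induced paths }abcd}\det(\sigma_a,\sigma_b,\sigma_c,\sigma_d).\tag{1}$$

The left side takes $O(m)$ time to evaluate. The right side has mean square equal to 96 times the number of induced paths. We call such a formula a *signed indicator*. The algorithm turns any signed indicator into a clustering as follows:

- **Step 1:** Differentiate the signed indicator to estimate products with $W_M$.
- **Step 2:** Use these estimates to send each node to the endpoint of a random walk, coupled so that neighbors usually agree. A few rounds give a sparse graph made of stars.
- **Step 3:** Use the stars to precondition inverse iteration, and sweep over the resulting vector.

Prior methods either build $W_M$ [1–3], pay for every instance [4], or sparsify the network, which is impossible for induced wedges [5]. Induced four-node paths can be detected in linear time [6], and modular cancellation detects several other motifs quickly [7–9]. Those methods do not estimate counts. To our knowledge, even the linear-time estimate from Equation 1 is new.

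Our results are asymptotic. The factor $m^{o(1)}$ is large, and we report no experiments. Whether that factor can be made polylogarithmic remains open.

## S1 Derivation of signed indicators and their sketches

### S1.1 Review of motif conductance

The network $G=(V,E)$ is simple, has no isolated nodes, and has adjacency matrix $A$. It is undirected unless stated otherwise. A motif $M$ is a fixed connected graph on $[k]=\{1,\dots,k\}$, $k\ge2$. An *instance* is a node set that induces a copy of $M$. These are the simple structural motifs of [1].

Write $W=W_M$ (with zero diagonal), $d=W\mathbf 1$, $D=\mathrm{diag}(d)$, and $L=D-W$. When clustering, we assume that an instance exists and ignore nodes with $d_a=0$. The second eigenvalue $\lambda_2$ of the normalized Laplacian is the minimum over nonconstant $x$ of

$$\mathcal R(x)=\frac{x^\top Lx}{\min_{z\in\mathbb R}\sum_a d_a(x_a-z)^2}.$$

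Let $\phi_W$ be conductance in the weighted graph $W$. Cheeger's inequality [10] states that $\lambda_2\le2\min_S\phi_W(S)$, and that sorting any nonconstant $x$ gives a prefix $S$ with $\phi_W(S)\le\sqrt{2\mathcal R(x)}$.

Volumes in $W$ are $k-1$ times motif volumes. A cut instance adds between $k-1$ and $\lfloor k^2/4\rfloor$ to the cut in $W$. Hence

$$\phi_M(S)\le\phi_W(S),\qquad \lambda_2\le\frac{2\lfloor k^2/4\rfloor}{k-1}\,\phi^*.\tag{S1}$$

Running times count real arithmetic operations, $\tilde O$ hides powers of $\log n$, and $\|x\|_K^2=x^\top Kx$. "With high probability" (w.h.p.) means with failure probability below any prescribed inverse polynomial in $n$. We use polynomially many such guarantees. Each estimate uses new randomness, so its input may be treated as fixed. Expectations in Section S2 refer to an ideal run, in which any estimate that misses its guarantee is replaced by the exact value. The real and ideal runs agree w.h.p.

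### S1.2 Definition of signed indicators

A *signed indicator* is a function $g:V^k\to\mathbb R$ that vanishes on tuples with a repeated node and, for a constant $\gamma>0$ and every $k$-set $Q$, satisfies

$$\sum_{\text{orderings }v\text{ of }Q}g(v)^2=\gamma\cdot\mathbf 1(Q\text{ is an instance}).\tag{S2}$$

Its *form* is the multilinear polynomial

$$g[x^1,\dots,x^k]=\sum_v g(v)\,x^1_{v_1}\cdots x^k_{v_k}.$$

We say that $g$ has *cost* $T\ge n+m$ if an arithmetic circuit of size $O(T)$ for its form can be built in time $O(T)$.

For graphs $F,H$ on $[k]$, put

$$\hom_F(v)=\prod_{ij\in F}A_{v_iv_j},\qquad \mathrm{ind}_H=\sum_{F\supseteq H}(-1)^{|F|-|H|}\hom_F.\tag{S3}$$

On tuples of distinct nodes, $\mathrm{ind}_H(v)$ indicates that $i\mapsto v_i$ is an isomorphism from $H$ onto an induced subgraph. The dense graphs $F$ make this sum expensive. Equation S2 leaves us free to choose signs that remove them.

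### S1.3 Signed indicators for motifs with up to five nodes

Define $\mathrm{Alt}\,f(v)=\sum_{\pi\in S_k}\mathrm{sgn}(\pi)f(v\circ\pi)$. Two nodes are *twins* if exchanging them is an automorphism. The first lemma removes every graph with twins from Equation S3.

**Lemma 1.** *The motif $P_4$ has a signed indicator of cost $O(m)$. The motifs $P_5$, $C_5$, bull, house, and gem have signed indicators of cost $n^{\omega+o(1)}$.*

*Proof.* Every nontrivial automorphism of these motifs is a product of two transpositions or a five-cycle, and so is even. Let $g=\mathrm{Alt}\,\mathrm{ind}_M$. It is antisymmetric, so it vanishes on tuples with a repeated node. If $v$ orders a non-instance, every term is zero. If $v$ orders an instance, the contributing permutations form a coset of $\mathrm{Aut}(M)$ and have equal signs. Thus Equation S2 holds with $\gamma=k!\,|\mathrm{Aut}(M)|^2$.

If $F$ has twins, then $\hom_F$ is invariant under a transposition, so $\mathrm{Alt}\hom_F=0$. The proper supergraphs of $P_4$ on four nodes are the paw, the four-cycle, the diamond, and the clique, all of which have twins. Therefore

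$$\mathrm{Alt}\,\mathrm{ind}_{P_4}=\mathrm{Alt}\hom_{P_4}.$$

Taking forms gives Equation 1, with $\gamma=96$. The form is a signed sum of 24 expressions of the type $(x^1)^\top A\,\mathrm{diag}(x^2)A\,\mathrm{diag}(x^3)Ax^4$, each of cost $O(m)$.

A five-node graph without twins contains an induced $P_4$ [11]. Of the 16 ways to attach the fifth node, eight create twins. The others give the five listed motifs or leave that node isolated. All these graphs have treewidth at most two. Their forms can be evaluated by repeatedly summing out a node with at most two neighbors, which takes at most one matrix product per node. ∎

For other motifs, subtracting two labelings removes the clique.

**Lemma 2.** *The motifs $P_2$ and $P_3$ have signed indicators of cost $O(m)$. Every undirected four-node motif except the clique, and every directed three-node motif, has one of cost $O(\alpha m)$.*

*Proof.* For $P_2$, take $g=A$. For an undirected non-clique $M$, choose distinct labelings $H,H'$. Let $g=\mathrm{ind}_H-\mathrm{ind}_{H'}$ on tuples of distinct nodes, and zero elsewhere. The two terms have disjoint supports, so $\gamma=2|\mathrm{Aut}(M)|$. The clique terms in Equation S3 cancel.

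To enforce distinctness, multiply by $\prod_{i<j}(1-\mathbf 1(v_i=v_j))$ and expand. Each new term is zero or is the form of a smaller connected graph, evaluated at entrywise products of the arguments. For $P_3$, only paths and edges occur.

Forms of trees cost $O(m)$, by summing out leaves. Forms of the triangle, paw, and diamond can be evaluated from a list of triangles, which costs $O(\alpha m)$ [12]. For the diamond, each edge contributes a product of two sums over its common neighbors.

For the four-cycle, rank the nodes by degree. Split the sum according to the first position holding the highest-ranked node $a$. For fixed $a$ and opposite node $c$, the sum factors into two sums over walks $a,b,c$ with $b$ ranked below $a$. There are at most $\sum_{ab\in E}\min(\deg a,\deg b)\le2\alpha m$ such walks [12].

For a directed three-node motif, use its ordinary indicator on distinct tuples. Write "nonadjacent" as one minus "adjacent" and expand. Only weighted edges, paths, and triangles remain. ∎

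The definitions also apply to a union of motifs. Call a directed wedge *mixed* if it has one two-way edge and one one-way edge. There are two mixed wedges, and Section S3 shows that each is hard on its own. Together they are easy.

**Lemma 3.** *The union of the two mixed wedges has a signed indicator of cost $O(m)$.*

*Proof.* Let $f(v)$ indicate that $v_1v_2$ is two-way and $v_1v_3$ is one-way in either direction. Take $g=\mathrm{Alt}\,f$. Exactly one ordering of a mixed wedge contributes. A triangle with both kinds of edges has two contributing orderings, which differ by a transposition and cancel. No other triple contributes. The form of $f$ is that of a weighted path. ∎

### S1.4 Sketches of the motif adjacency matrix

A *row sketch* of a nonnegative matrix $W'$, with accuracy $\delta$, is a random family of linear maps $\Phi_a$ such that, for each fixed $y$, w.h.p.

$$\|\Phi_ay\|^2=(1\pm\delta)\sum_bW'_{ab}\,y_b^2\quad\text{for all }a.$$

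Taking $y=\sqrt q$ estimates every entry of $W'q$ for $q\ge0$. In particular, it estimates the degrees and identifies those that are zero.

**Lemma 4.** *Suppose $M$ has a signed indicator of cost $T$.*

1. *The number of instances can be estimated within $1\pm\delta$, with probability $2/3$, in time $O(T/\delta^2)$.*
2. *$W$ has a row sketch for which all the vectors $\Phi_ay$ can be computed in total time $\tilde O(T/\delta^2)$.*
3. *In the same time one can write down a random matrix $\Psi$ with $\tilde O(\delta^{-2})$ rows such that, for each fixed $x$, w.h.p. $\|\Psi x\|^2=(1\pm\delta)\,x^\top Lx$.*

*Proof.* Draw independent uniform vectors $\sigma^1,\dots,\sigma^k\in\{-1,1\}^n$. The monomials $\sigma(v)=\prod_h\sigma^h_{v_h}$ are orthonormal. For $i\ne j$, define

$$X=\sum_vg(v)\sigma(v),\qquad X_a^{ij}(y)=\sum_{v:\,v_i=a}g(v)\sigma(v)\,y_{v_j},\qquad X^{ij}(x)=\sum_vg(v)\sigma(v)(x_{v_i}-x_{v_j}).$$

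By Equation S2, $\mathbb EX^2$ is $\gamma$ times the number of instances, and

$$\sum_{i\ne j}\mathbb E\,X_a^{ij}(y)^2=\gamma\sum_bW_{ab}y_b^2,\qquad \sum_{i<j}\mathbb E\,X^{ij}(x)^2=\gamma\,x^\top Lx.$$

Up to the factor $\sigma^i_a$, the value $X_a^{ij}(y)$ is the derivative of the form with respect to $x^i_a$. The derivative is taken at the sign vectors, with $\sigma^j$ multiplied entrywise by $y$. All partial derivatives of a circuit can be evaluated in time proportional to its size [13], so all these values cost $O(T)$. So do the coefficients of $X^{ij}$, since the coefficient of $x_a$ is $X_a^{ij}(\mathbf 1)-X_a^{ji}(\mathbf 1)$.

Each of these variables is a polynomial $Z$ of degree at most $k$ in independent signs. Hypercontractivity [14] gives $\|Z^2\|_q\le(2q)^k\,\mathbb EZ^2$. Taking $q=2$ and applying Chebyshev's inequality to an average of $O(\delta^{-2})$ copies proves part 1.

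By the Marcinkiewicz–Zygmund inequality, the average of $N$ independent copies of $Z^2$ differs from its mean by $O(\sqrt{q/N})(2q)^k\,\mathbb EZ^2$ in $L^q$. Take $q=\Theta(\log n)$ and $N=O(\delta^{-2}\log^{2k+1}n)$. Markov's inequality gives relative error $\delta$ w.h.p. Stacking the copies and scaling by $(\gamma N)^{-1/2}$ gives $\Phi_a$ and $\Psi$. ∎

We will also need to discard the pairs that lie inside a part of any of several partitions.

**Lemma 5.** *Given maps $c_1,\dots,c_j:V\to V$, let $W_j$ keep the entries $W_{ab}$ with $c_i(a)\ne c_i(b)$ for all $i\le j$, and be zero elsewhere. Then $W_j$ has a row sketch that can be applied in time $\tilde O(4^jT/\delta^4)$.*

*Proof.* For each $i$, assign an independent fair bit to each fiber of $c_i$. Each node $a$ thus receives a color $\chi(a)\in\{0,1\}^j$. A pair kept in $W_j$ has complementary colors with probability $2^{-j}$, and a discarded pair never does. Therefore

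$$\sum_bW_{ab}\,y_b^2\,\mathbf 1\big(\chi(b)=\overline{\chi(a)}\big)$$

lies between $0$ and $\sum_b(W_j)_{ab}y_b^2$, and its mean is $2^{-j}$ times that upper bound. By the Chernoff bound, its average over $N=O(2^j\delta^{-2}\log n)$ colorings is within $1\pm\delta/3$ of its mean w.h.p.

For each coloring, apply a row sketch of $W$ with accuracy $\delta/3$ to the restriction of $y$ to each of the $2^j$ color classes. Node $a$ keeps the result for the color complementary to its own. Stack these results and scale by $\sqrt{2^j/N}$. ∎

## S2 Derivation and analysis of the clustering method

The sketches have low accuracy, while $\lambda_2$ can be polynomially small. Direct power iteration would therefore be too slow, and we build a preconditioner instead. Fix $1/n\le\varepsilon\le1/10$ and put

$$\Lambda=e^{\sqrt{\ln n}}/\varepsilon,\qquad \rho=e^{-\sqrt{\ln n}},\qquad t=\lceil32\rho^{-2}\ln n\rceil.$$

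We use Lemma 5 only with $j=O(\sqrt{\log n})$ and $1/\delta=\Lambda^{O(1)}$, so each application takes time $T\Lambda^{O(1)}$.

### S2.1 Assignment of nodes to centers

Let $W'$ be one of the matrices in Lemma 5, with degree matrix $D'$ and Laplacian $L'$. Let $P=\frac12(I+D'^{-1}W')$ be its lazy walk, in which isolated nodes stay put.

Draw $s$ uniformly from $\{0,\dots,t-1\}$, and draw independent rate-one exponential variables $\xi_u$. Define

$$w_a(u)=P^s(a,u)/\xi_u,\qquad c^*(a)=\arg\max_u w_a(u).$$

The next lemma shows that neighbors usually choose the same center, and that joining nodes to their centers costs little on average.

**Lemma 6.** *If $(a,b)$ is drawn with probability proportional to $W'_{ab}$, then $\Pr[c^*(a)\ne c^*(b)]\le\rho/2$. For every fixed $x$,*

$$\mathbb E\sum_ad'_a\,(x_a-x_{c^*(a)})^2\le t\,x^\top L'x.$$

*Proof.* Given $s$, the variables $1/w_a(u)$ are independent exponentials with rates $P^s(a,u)$. Thus $c^*(a)$ has distribution $P^s_a=P^s(a,\cdot)$. The walk is reversible with eigenvalues in $[0,1]$, so the expected sum is

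$$2x^\top D'(I-P^s)x\le2s\,x^\top D'(I-P)x=s\,x^\top L'x.$$

For the first claim, fix $s$, let $p=P^s_a$ and $q=P^s_b$, and let $\Delta$ be their total variation distance. Both nodes choose $u$ if

$$\xi_u/\min(p_u,q_u)<\xi_{u'}/\max(p_{u'},q_{u'})\quad\text{for all }u'\ne u.$$

This has probability at least $\min(p_u,q_u)/(1+\Delta)$. Summing over $u$, the centers agree with probability at least $(1-\Delta)/(1+\Delta)\ge1-2\Delta$.

It remains to bound $\mathbb E\Delta$. Let $\pi\propto d'$, and let $h_s\in[0,\ln n]$ be the $\pi$-average of the entropies of the $P^s_a$. Since $P^{s+1}_a=\sum_bP(a,b)P^s_b$ and $\pi$ is stationary,

$$\sum_{a,b}\pi_aP(a,b)\,\mathrm{KL}(P^s_b\,\|\,P^{s+1}_a)=h_{s+1}-h_s.$$

The right side averages to at most $(\ln n)/t$ over $s$. By Pinsker's and Jensen's inequalities, the mean total variation distance between $P^s_b$ and $P^{s+1}_a$ under this distribution is at most $\sqrt{\ln n/(2t)}$.

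Half of this distribution has $b=a$, and the other half is a random weighted edge. The triangle inequality through $P_a^{s+1}$ therefore gives $\mathbb E\Delta\le2\sqrt{\ln n/(2t)}\le\rho/4$. ∎

We cannot compute the rows of $P^s$, but we can usually find the largest entry of each $w_a$.

**Lemma 7.** *In time $T\Lambda^{O(1)}$ one can compute a map $c$ such that, for every $a$, $c(a)\in\{a,c^*(a)\}$ and $\Pr[c(a)\ne c^*(a)]\le\rho/4$.*

*Proof.* Put $\beta=\rho/16$, $\nu=1+\ln(n/\beta)$, and $\zeta=\beta^4/(13\nu)$. Fix $a$ and $s$, and write $w=w_a$.

*The largest entry usually stands out.* Let $\tau_1<\tau_2$ be the two smallest values of $1/w(u)$. Then $\tau_1$ is exponential with rate one. Given the minimizer, $\tau_2-\tau_1$ is exponential with rate at most one. So, except with probability $2\beta$, we have $\tau_1\le1/\beta$ and $\tau_2-\tau_1\ge\beta$. In that case the two largest entries of $w$ differ by at least $\beta^3/2$.

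Except with probability $\beta$, all $\xi_u\ge\beta/n$. Also $\mathbb E[\xi_u^{-1}\mathbf 1(\xi_u\ge\beta/n)]\le\nu$. Markov's inequality gives $\|w\|_1\le\nu/\beta$ outside a further event of probability $\beta$. Altogether, with probability at least $1-4\beta$, the gap between the two largest entries exceeds $6\zeta\|w\|_1$.

*Sums can be estimated.* For $U\subseteq V$ we have $\sum_{u\in U}w_a(u)=(P^sq)_a$, where $q_u=\mathbf 1(u\in U)/\xi_u$. Apply $P$ one step at a time, using row sketches of accuracy $\zeta/(100t)$. All quantities are nonnegative, so the error factors multiply. The result is within $1\pm\zeta/10$ for all $a$ at once.

*Large entries can be recovered.* Hash $V$ at random into $\lceil16/\zeta\rceil$ buckets, independently $O(\log n)$ times. W.h.p., for every $a$ and $u$, some repetition puts at most $\zeta\|w\|_1/8$ of other weight in the bucket of $u$.

Estimate the weight of each bucket. For each bit of the node names, also estimate the weights of the two parts into which that bit splits the bucket. Each bucket proposes the name spelled by its heavier parts. Every $u$ with $w(u)\ge\zeta\|w\|_1$ is proposed, because it holds at least $8/9$ of some bucket.

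For a proposed $u$, let $\hat w(u)$ be the least estimate of a bucket containing $u$. Set $\hat w(u)=0$ otherwise. Then $\|\hat w-w\|_\infty\le\zeta\|w\|_1$.

Finally, compute $z$ with $\|w\|_1\le z\le2\|w\|_1$. If one entry of $\hat w$ exceeds all others by more than $2\zeta z$, let $c(a)$ be its index, which must be $c^*(a)$. Otherwise set $c(a)=a$. The test succeeds whenever the true gap exceeds $6\zeta\|w\|_1$. We used $\Lambda^{O(1)}$ sets $U$, shared by all nodes, and $\Lambda^{O(1)}$ further time per node. ∎

### S2.2 Definition of the star preconditioner

Start with $W_0=W$. For $j=1,\dots,\ell$, apply Lemma 7 to $W_{j-1}$ to obtain $c_j$, and define $W_j$ as in Lemma 5. By Lemmas 6 and 7, each round leaves at most a $\rho$ fraction of the total weight in expectation. The total weight is an integer, initially $n^{O(1)}$. Hence $W_\ell=0$ w.h.p. for a suitable $\ell=O(\sqrt{\log n})$.

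Let $D_j$ and $L_j$ be the degree matrix and Laplacian of $W_j$. Compute diagonal estimates $D_j\preceq\hat D_j\preceq2D_j$, and define

$$(R_jx)_a=x_a-x_{c_j(a)},\qquad K=\sum_{j=1}^{\ell}R_j^\top\hat D_{j-1}R_j.$$

Thus $K$ is the Laplacian of an explicit union of stars with at most $\ell n$ edges. It dominates $L$ on all vectors, while the reverse comparison holds only in expectation. This will suffice, because we need the reverse comparison for just one vector.

**Lemma 8.** *Let $\kappa=2t\ell$. For every fixed $x$, $\mathbb E\,x^\top Kx\le\kappa\,x^\top Lx$. If $W_\ell=0$, then $L\preceq2K$, the graphs of $K$ and $L$ have the same components, and*

$$L=\sum_{j=1}^{\ell}R_j^\top(L_{j-1}-L_j)R_j.\tag{S4}$$

*Proof.* Replacing $c^*(a)$ by $a$ only removes a term from the sum in Lemma 6. Conditional on earlier rounds, round $j$ therefore contributes at most $2t\,x^\top L_{j-1}x\le2t\,x^\top Lx$ in expectation.

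The Laplacian $L_{j-1}-L_j$ contains only pairs with $c_j(a)=c_j(b)$. For these, $(R_jx)_a-(R_jx)_b=x_a-x_b$. Hence the $j$th term of Equation S4 equals $L_{j-1}-L_j$, and the sum telescopes. Since $L_{j-1}-L_j\preceq L_{j-1}\preceq2D_{j-1}$, we get $L\preceq2K$.

This inequality shows that nodes connected in $L$ are connected in $K$. The converse holds because each node's center is reachable from it in $W$. ∎

### S2.3 Linear systems with the motif Laplacian

Assume now that $W_\ell=0$ and that $W$ is connected. Equation S4 lets us subtract the value at the center before each noisy product. The error is then small in the norm that the preconditioner controls.

**Lemma 9.** *For $1/\delta=\Lambda^{O(1)}$ there is a random matrix $\tilde L$, applicable in time $T\Lambda^{O(1)}$, such that for each fixed $x$, w.h.p.*

$$|z^\top(\tilde L-L)x|\le\delta\,\|z\|_K\|x\|_K\quad\text{for all }z.$$

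*Proof.* From a row sketch of $W_j$ with accuracy $\delta'=\delta/4$, define the linear map

$$(\tilde L_jy)_a=y_a\|\Phi_a\mathbf 1\|^2-\langle\Phi_a\mathbf 1,\Phi_ay\rangle.$$

Write $f_a=(D_j)_{aa}$ and $q_a=\sum_b(W_j)_{ab}y_b^2$. Apply the sketch guarantee to $\mathbf 1/\sqrt{f_a}\pm y/\sqrt{q_a}$ and subtract. This shows that the inner product is within $\delta'\sqrt{f_aq_a}$ of $(W_jy)_a$. If $q_a=0$, both are zero.

The error $e=(\tilde L_j-L_j)y$ thus satisfies $|e_a|\le\delta'(f_a|y_a|+\sqrt{f_aq_a})$. Since $\sum_aq_a=\|y\|_{D_j}^2$, Cauchy–Schwarz gives

$$|z^\top e|\le2\delta'\|z\|_{D_j}\|y\|_{D_j}.$$

Set $\tilde L=\sum_jR_j^\top(\tilde L_{j-1}-\tilde L_j)R_j$. Using Equation S4 and $D_j\preceq D_{j-1}$,

$$|z^\top(\tilde L-L)x|\le4\delta'\sum_j\|R_jz\|_{D_{j-1}}\|R_jx\|_{D_{j-1}}\le\delta\|z\|_K\|x\|_K.\qquad∎$$

Put $\eta=\varepsilon/(4\kappa)$ and $J=L+\eta K$. Then $\eta K\preceq J\preceq3K$, so $K$ is a two-sided preconditioner for $J$.

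**Lemma 10.** *For $\theta<1$ with $1/\theta=\Lambda^{O(1)}$, there is a random linear map $B$ on $\mathbf 1^\perp$, applicable in time $T\Lambda^{O(1)}$, such that for each fixed $b\perp\mathbf 1$, w.h.p.*

$$\|Bb-J^+b\|_J\le\theta\,\|J^+b\|_J.$$

*Proof.* The solver of Spielman and Teng [15] provides, w.h.p., a symmetric operator $Z$ with $\frac12K^+\preceq Z\preceq K^+$, built and applied in time $\tilde O(\ell n)$. Starting from $y=0$, iterate

$$y\leftarrow y+\tfrac13Z(b-\tilde Ly-\eta Ky).$$

Each step uses a new $\tilde L$ with $\delta=\theta\eta^{3/2}/24$. Once the sketches are fixed, the output is linear in $b$.

On $\mathbf 1^\perp$, the operator $ZJ$ is self-adjoint in the $J$ inner product, with eigenvalues in $[\eta/2,3]$. For $e=(\tilde L-L)y$, Lemma 9 gives

$$\|Ze\|_J\le\sqrt3\,\|Ze\|_K\le\sqrt3\,\|e\|_{K^+}\le\sqrt3\,\delta\|y\|_K\le\sqrt{3/\eta}\;\delta\|y\|_J.$$

Let $y^*=J^+b$ and $\Delta=\|y-y^*\|_J$. After one step the error is at most

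$$\left(1-\frac\eta6\right)\Delta+\frac{\theta\eta}{24}\big(\Delta+\|y^*\|_J\big)\le\left(1-\frac\eta{12}\right)\Delta+\frac{\theta\eta}{24}\|y^*\|_J.$$

This recursion has fixed point $\theta\|y^*\|_J/2$. Hence $O(\eta^{-1}\log(2/\theta))$ steps suffice. ∎

### S2.4 Recovery of the eigenvector and the cluster

One difficulty remains. A random starting vector has only polynomially small overlap with the eigenvector, far below the error in Lemma 10. Arbitrary errors could erase this overlap. Ours do not, because they come from linear maps drawn independently of the starting vector.

**Theorem 11.** *Suppose $M$ has a signed indicator of cost $T$ on $G$. In time $T\,e^{O(\sqrt{\log n})}\varepsilon^{-O(1)}$ one can find, w.h.p., a vector $x$ and a set $S$ with*

$$\mathcal R(x)\le(1+\varepsilon)\lambda_2,\qquad \phi_M(S)\le(1+\varepsilon)\sqrt{2\lambda_2}.$$

*In particular, $\phi_M(S)\le4\sqrt{\phi^*}$ when $k\le5$.*

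*Proof.* It suffices to obtain factors $1+O(\varepsilon)$ and rescale $\varepsilon$. Estimate the degrees, ignore nodes of degree zero, and build $K$. If its graph is disconnected, return a component and its indicator vector. By Lemma 8, both have value zero.

Otherwise, let $\hat d=(1\pm\varepsilon)d$ and

$$C=\mathrm{diag}(\hat d)-\hat d\hat d^\top/\textstyle\sum_a\hat d_a.$$

Then $x^\top Cx$ is within $1\pm\varepsilon$ of the denominator of $\mathcal R(x)$. On $\mathbf 1^\perp$, the operator $Y=J^+C$ is positive definite and self-adjoint in the $J$ inner product. Its largest eigenvalue $\mu$ satisfies $1/\mu=\min_x x^\top Jx/x^\top Cx$.

*Regularization barely moves the minimum.* Fix a minimizer $f$ of $\mathcal R$ before drawing $K$. By Lemma 8 and Markov's inequality, $f^\top Kf\le4\kappa f^\top Lf$ with probability at least $3/4$. In that event $f^\top Jf\le(1+\varepsilon)f^\top Lf$, so

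$$1/\mu\le(1+O(\varepsilon))\lambda_2.\tag{S5}$$

*The noisy iteration grows at nearly the full rate.* Let $r=\Theta(\varepsilon^{-1}\log n)$ be sufficiently large, and let $\theta=1/(3r)\le\varepsilon$. Draw independent maps $B_1,\dots,B_r$ from Lemma 10 and put

$$\Pi=(B_rC)\cdots(B_1C).$$

Let $u$ be a top eigenvector of $Y$ with $\|u\|_J=1$. Apply Lemma 10 along the trajectory of $u$, which appears only in the analysis. The distance $e_i$ from the $i$th iterate to $\mu^iu$ satisfies

$$e_i\le\mu e_{i-1}+\theta\mu(\mu^{i-1}+e_{i-1}).$$

Thus $e_r\le((1+\theta)^r-1)\mu^r\le\mu^r/2$, and $\|\Pi u\|_J\ge\mu^r/2$ w.h.p.

The graph $W$ is connected and has polynomially bounded integer weights. Hence the $J$ norm and the Euclidean norm on $\mathbf 1^\perp$ agree within $n^{O(1)}$. The largest singular value of $\Pi$ is therefore at least $\mu^rn^{-O(1)}$.

Now draw an independent standard Gaussian $x_0\in\mathbf 1^\perp$ and compute $x_i=B_iCx_{i-1}$. With probability $1-O(1/n)$, the vector $x_0$ has norm at most $n$ and overlap at least $1/n$ with a top right singular vector of $\Pi$. Then

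$$\|x_r\|_J\ge\mu^rn^{-O(1)}\|x_0\|_J.$$

By the choice of $r$, some step has $\|x_i\|_J\ge(1-\varepsilon)\mu\|x_{i-1}\|_J$.

*A step with large growth gives a good vector.* For $x=x_{i-1}$, Lemma 10 implies $\|Yx\|_J\ge(1-2\varepsilon)\mu\|x\|_J$. The eigenvalues of $Y$ lie in $[0,\mu]$, so

$$x^\top Cx=\langle x,Yx\rangle_J\ge\|Yx\|_J^2/\mu\ge(1-4\varepsilon)\mu\,x^\top Jx.$$

Since $L\preceq J$, Equation S5 gives $\mathcal R(x)\le(1+O(\varepsilon))\lambda_2$.

*Selection and sweep.* Repeat the whole construction $O(\log n)$ times. Estimate $\mathcal R$ for every iterate using Lemma 4, and keep the best vector. Sort its entries and draw a new $\Psi$. Prefix sums of the columns of $\Psi$ estimate every prefix cut $\mathbf 1_S^\top L\mathbf 1_S$ within $1\pm\varepsilon$, and $\hat d$ estimates the volumes. Return the prefix with the least estimated conductance.

Cheeger's inequality and Equation S1 give the bound on $\phi_M(S)$. For $k\le5$, Equation S1 also gives $\lambda_2\le3\phi^*$, which proves the last claim. The total time is $T\Lambda^{O(1)}$. ∎

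Theorem 11 with Lemmas 1 and 2 gives every running time in the table. With Lemma 3, it also clusters by the union of the two mixed wedges in time $m^{1+o(1)}$.

## S3 Computational complexity of the remaining motifs

We first note why avoiding $W_M$ is essential. It has $\Theta(m^2)$ nonzeros for $P_3$ on a star, and for $P_4$ on two equal stars with adjacent centers.

On dense graphs, even its zero pattern encodes a Boolean matrix product. Take layers $V_1,V_2,V_3$ with edges only between consecutive layers, and let $a\in V_1$ and $c\in V_3$. For $P_3$, we have $W_{ac}>0$ exactly when $a$ and $c$ have a common neighbor. For $P_4$, the same holds for $W_{a'c}$ after attaching a pendant node $a'$ to each $a$.

Clustering is, however, at least as hard as detection.

**Lemma 12.** *Suppose an algorithm, on any graph containing an instance, returns a set $S$ with positive motif volume on both sides, and with $\phi_M(S)=0$ whenever $\phi^*=0$. Then one call decides whether a graph contains an instance.*

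*Proof.* Add a disjoint copy $Q$ of $M$. If the original graph has no instance, then $S$ must split $Q$ to have volume on both sides. If it has an instance, then $\phi^*=0$, so $S$ does not split $Q$. ∎

We can now classify the motifs. The undirected lower bounds follow from known detection results [16, 17], so the new part of the classification is the algorithm.

**Theorem 13.** *For $M\in\{P_2,P_3,P_4\}$, a set with $\phi_M(S)\le4\sqrt{\phi^*}$ can be found w.h.p. in time $m^{1+o(1)}$. Such an algorithm for any other undirected motif, or for any one of the 13 directed three-node motifs, would give a randomized algorithm that detects triangles in time $n^{2+o(1)}$ or four-cycles in time $m^{1+o(1)}$.*

*Proof.* The first claim follows from Theorem 11 and Lemmas 1 and 2. For the second, Lemma 12 lets us consider detection.

If a pattern contains a triangle, then triangle detection on $n$ nodes reduces, in randomized time $O(n^2)$, to detecting an induced copy of that pattern on $O(n)$ nodes [16]. By complementation, the same holds for patterns with three independent nodes. Every graph on six or more nodes is of one of these two types. The remaining connected motifs are $P_2$, $P_3$, $P_4$, $C_4$, and $C_5$.

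For $C_5$, arrange five copies of the input's node set in a ring. Copy the input edges between three of the consecutive pairs, and put identity matchings between the other two. Every odd cycle meets all five copies. The five-cycles are therefore induced and correspond to triangles of the input.

For $C_4$, a graph contains a four-cycle exactly when its bipartite double cover does. Every four-cycle in a bipartite graph is induced.

For a directed motif on $\{1,2,3\}$, take three copies $V_1,V_2,V_3$ of the input's node set. A pair of nodes is nonadjacent, one-way, or two-way. Suppose the motif omits one of these kinds. Give $a\in V_i$ and $b\in V_j$, $i\ne j$, the motif's relation between $i$ and $j$ whenever $ab$ is an input edge. Give every other pair the omitted kind. Instances then correspond to triangles.

Only the mixed wedges use all three kinds. Consider $2\leftrightarrow1\to3$. Copy the input edges as two-way edges between $V_1$ and $V_2$, and as one-way edges from $V_1$ to $V_3$. Between $V_2$ and $V_3$, put two-way edges on exactly the pairs that are not input edges. The one-way edge of an instance forces its center into $V_1$ and its other nodes into $V_3$ and $V_2$. Those two nodes are nonadjacent exactly when they complete an input triangle. Reversing all arrows handles the other mixed wedge. ∎

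Neither detection algorithm in Theorem 13 is known to exist.

## S4 Connections to subgraph counting and graph sketching

The closest algebraic work uses cancellation for detection. Vassilevska Williams, Wang, Williams, and Yu [7] detect four-node patterns by counting modulo small integers. Bläser, Komarath, and Sreenivasaiah [8] develop this approach through pattern polynomials, and Censor-Hillel and Ewaied [9] use parity to detect induced paths in distributed networks. Lemma 1 makes the cancellation happen over the reals, where a second moment recovers the count.

Determinants on walks appear in the extensor coding of Brand, Dell, and Husfeldt [18], who use them to remove repeated nodes when counting non-induced paths. In Equation 1 they also remove chords.

Approximation is important here. An exact count of induced $P_4$ gives the number of four-cliques in $O(n^\omega)$ further time [19]. General reductions from approximate counting to uncolored detection can incur polynomial overhead [20], so linear-time detection does not by itself give Lemma 4. Agrawal and Komarath [4] list induced $P_4$ in time $O(\min(nm,m^{5/3}))$ plus the number of instances.

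The wedge is the simpler of the two new cases. On an edge $ab$, the entry $W_{ab}$ is the Hamming distance between the closed neighborhoods of $a$ and $b$, a fact used in [4]. Sketching these distances already approximates $L$ within a constant factor. We know of no such shortcut for $P_4$.

Several tools are borrowed. The sign sketches follow Alon, Matias, and Szegedy [21] and the product version of Indyk and McGregor [22]. Shared exponential clocks are a standard form of correlated sampling [23], and the entropy argument in Lemma 6 follows work on harmonic functions [24]. The recovery step in Lemma 7 is a Count-Min sketch [25]. Repeatedly removing the weight inside clusters follows the construction of spectral sparsifiers [26].

## References

1. A. R. Benson, D. F. Gleich, J. Leskovec, Higher-order organization of complex networks. *Science* **353**, 163 (2016).
2. C. Tsourakakis, J. Pachocki, M. Mitzenmacher, Scalable motif-aware graph clustering. arXiv:1606.06235.
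3. W. G. Underwood, A. Elliott, M. Cucuringu, Motif-based spectral clustering of weighted directed networks. arXiv:2004.01293.
4. P. Agrawal, B. Komarath, Faster algorithms for induced subgraph pattern listing. arXiv:2612.40365.
5. M. Kapralov, M. Makarov, S. Silwal, C. Sohler, J. Tardos, Motif cut sparsifiers. arXiv:2204.09951.
6. D. G. Corneil, Y. Perl, L. K. Stewart, A linear recognition algorithm for cographs. *SIAM J. Comput.* (1985).
7. V. Vassilevska Williams, J. R. Wang, R. Williams, H. Yu, Finding four-node subgraphs in triangle time. *SODA* (2015).
8. M. Bläser, B. Komarath, K. Sreenivasaiah, Graph pattern polynomials. *FSTTCS* (2018).
9. K. Censor-Hillel, J. Ewaied, A local-counting approach for distributed induced path detection. arXiv:2611.34185.
10. F. Chung, *Spectral Graph Theory* (AMS, 1997).
11. D. G. Corneil, H. Lerchs, L. Stewart Burlingham, Complement reducible graphs. *Discrete Appl. Math.* (1981).
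12. N. Chiba, T. Nishizeki, Arboricity and subgraph listing algorithms. *SIAM J. Comput.* (1985).
13. W. Baur, V. Strassen, The complexity of partial derivatives. *Theor. Comput. Sci.* (1983).
14. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), chapter 9.
15. D. A. Spielman, S.-H. Teng, Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. arXiv:cs/0607105.
16. M. Dalirrooyfard, T. D. Vuong, V. Vassilevska Williams, Graph pattern detection: hardness for all induced patterns and faster non-induced cycles. *STOC* (2019).
17. M. Dalirrooyfard, V. Vassilevska Williams, Induced cycles and paths are harder than you think. arXiv:2209.01873.
18. C. Brand, H. Dell, T. Husfeldt, Extensor-coding. *STOC* (2018).
19. T. Kloks, D. Kratsch, H. Müller, Finding and counting small induced subgraphs efficiently. *Inf. Process. Lett.* (2000).
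20. H. Dell, J. Lapinskas, K. Meeks, Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. *ICALP* (2024).
21. N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments. *STOC* (1996).
22. P. Indyk, A. McGregor, Declaring independence via the sketching of sketches. *SODA* (2008).
23. N. Buchbinder, J. Naor, R. Schwartz, Simplex partitioning via exponential clocks and the multiway cut problem. *STOC* (2013).
24. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions. *Ann. Probab.* (2015).
25. G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* (2005).
26. D. A. Spielman, S.-H. Teng, Spectral sparsification of graphs. arXiv:0808.4134.
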